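# THE PRICE OF SILENCE IN THE FIGHTER-BOMBER DUEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Player I spends a divisible resource and Player II spends $m$ indivisible units. The effectiveness functions increase smoothly and strictly from 0 to 1, and payoffs are scaled to $[0,1]$. We show that Player I's loss from not observing his opponent, maximized over effectiveness functions, is $(\log m+O(\log\log m))/(em)$. The same formula gives the largest difference between the classical noisy and silent duels with $n\geqslant m$ units against $m$. For every $k$ we also construct a fighter-bomber duel in which two silent units are worth more than $k$ noisy ones.

Keywords: noisy duel, silent duel, value of a game, value of information.

## 1 Introduction

In a duel two opponents decide when to spend limited resources. Waiting makes an action more effective, but the first success ends the game. The duel is *noisy* if the actions are observed and *silent* if they are not [1]. With discrete resources on both sides, the silent duel was solved by Restrepo [2] and the noisy one by Fox and Kimeldorf [3]. Shapley [4] showed that continuous firing can make randomization unnecessary. Lang and Kimeldorf [5] found pure optimal strategies in the symmetric continuous duel, so that its silent and noisy versions have the same value. They went on to study nondiscrete firing [6] and the asymptotics of discrete duels [7]. In the *fighter-bomber* duel only one of the resources is divisible. Positselskaya [8] solved its noisy version for any number $m$ of discrete units.

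The solution in [8] assumes complete information. We determine how much of its guarantee survives without this assumption. Player I can always come within $(1+o(1))\log m/(em)$ of the noisy value, measured as a fraction of the payoff range, with a consumption function fixed in advance. An example depending on $m$ shows that neither the order nor the constant can be improved. Through the fighter-bomber duel we obtain the same sharp comparison between the games of [2] and [3] (Theorem 11). We know of no earlier comparison of this kind that is uniform in the effectiveness functions. The Appendix shows that in the fighter-bomber duel the order $\log m/m$ occurs already for equal effectiveness functions.

## 2 Posing the problem

A unit of resource spent by Player $j$ at a moment $t\in[0,1]$ succeeds with probability $P_j(t)$. Throughout, the functions $P_j$ are *admissible*: $P_j\in C^1[0,1]$, $P_j(0)=0$, $P_j(1)=1$, and $P_j'>0$ on $(0,1]$. Put
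$$\mu(t)=-\log(1-P_1(t)),\qquad \lambda(t)=-\log(1-P_2(t)).$$

A *plan* is a measure on $[0,1]$ whose mass does not exceed the player's resource. It is *continuous* if it has no atoms and *discrete* if it is a sum of unit atoms. Plans $\nu_1,\nu_2$ determine independent moments of first success $\tau_1,\tau_2\in[0,1]\cup\{\infty\}$ by
$$\Pr(\tau_1>t)=\exp\Big(-\int_{[0,t]}\mu\,d\nu_1\Big),\qquad \Pr(\tau_2>t)=\exp\Big(-\int_{[0,t]}\lambda\,d\nu_2\Big).$$
Player I gains $A_1>0$ if $\tau_1<\tau_2$, loses $A_2>0$ if $\tau_2<\tau_1$, and gets nothing otherwise. We always replace his expected payoff $K$ by the normalized payoff $(K+A_2)/(A_1+A_2)$. It lies between $\Pr(\tau_1<\tau_2)$ and $\Pr(\tau_1\leqslant\tau_2)$.

In the fighter-bomber duel Player I spends a resource $a>0$ continuously and Player II has $m$ units. Let $\pi_m(a)$ be the value of the noisy game, with $\pi_0=1$. We use the following solution [8, Lemma 4, Theorem 7 and equation (10)]. There are functions $T_k:[0,\infty)\to(0,1]$, continuous, and continuously differentiable for $x>0$, such that
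$$T_k(0)=1,\qquad T_k'(x)<0,\qquad T_{k+1}(x)<T_k(x)\qquad(x>0),$$
and
$$\pi_k(x)=e^{-\lambda(T_k(x))}\,\pi_{k-1}(x), \tag{1}$$
$$1-\pi_k(x)=\exp\Big(-\int_0^x\mu(T_k(s))\,ds\Big). \tag{2}$$

In the discrete duel the players have $n$ and $m$ units. Let $V_{nm}$ be the value of the noisy game, with $V_{n0}=1$ and $V_{0m}=0$. By [3] (see [9, Lemma 1 and Theorem 1] for general $A_1,A_2$) there are numbers $t_{ij}\in(0,1)$, decreasing in each index, such that
$$V_{nm}=\prod_{j=1}^m\big(1-P_2(t_{nj})\big)=1-\prod_{i=1}^n\big(1-P_1(t_{im})\big). \tag{3}$$
Thus (1) and (2) hold at positive integers $x$ with $V_{xk}$ in place of $\pi_k(x)$ and $t_{\lceil s\rceil,k}$ in place of $T_k(s)$.

In the silent versions the players choose their plans in advance, independently and possibly at random. Let $\sigma_m(a)$ and $S_{nm}$ be the lower values of the silent fighter-bomber duel and of the silent discrete duel. Every estimate of them below comes from a strategy of one of the players, so it holds for the upper values too. We study
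$$\Delta_m=\sup_{P_1,P_2,a}\big(\pi_m(a)-\sigma_m(a)\big),\qquad \Delta_{nm}=\sup_{P_1,P_2}|V_{nm}-S_{nm}|.$$
All constants in $O(\cdot)$ are absolute.

## 3 A $T$-play against an imaginary opponent

**Lemma 1.** *Fix a continuous plan of Player I and a plan $\nu^*$ of Player II with no atom at 1. Put*
$$F(t)=\Pr(\tau_1\leqslant t),\qquad H^*(t)=\int_{[0,t]}\lambda\,d\nu^*,\qquad G(t)=\int_t^1e^{-H^*}dF.$$
*If $G\lambda\leqslant c$ on $[0,1)$, then against every plan $\nu$ of mass at most $y$*
$$\Pr(\tau_1<\tau_2)\geqslant G(0)+\int G\lambda\,d\nu^*-cy.$$

**Proof.** Let $H(t)=\int_{[0,t]}\lambda\,d\nu$. The function $F$ is continuous, and $e^{-H}\geqslant e^{-H^*}(1+H^*-H)$ on $[0,1)$. By Fubini's theorem,
$$\Pr(\tau_1<\tau_2)=\int_0^1e^{-H}dF\geqslant G(0)+\int G\lambda\,d\nu^*-\int_{[0,1)}G\lambda\,d\nu .$$
The last integral is at most $cy$. $\square$

For $x>0$ write $\lambda_k(x)=\lambda(T_k(x))$, $\mu_k(x)=\mu(T_k(x))$ and $r_k=(1-\pi_k)/\pi_k$.

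**Lemma 2.** *The ratio $\lambda_k(x)/r_k(x)$ is nondecreasing in $x$.*

**Proof.** By (2), $r_k'=-r_k(1+r_k)\mu_k$. By (1), $\lambda_k=\log(1+r_k)-\log(1+r_{k-1})$, so
$$r_k-r_{k-1}=(1+r_k)(1-e^{-\lambda_k})\leqslant(1+r_k)\lambda_k .$$
Since $\mu_{k-1}\geqslant\mu_k$, we get
$$\lambda_k'=r_{k-1}\mu_{k-1}-r_k\mu_k\geqslant-(r_k-r_{k-1})\mu_k\geqslant-(1+r_k)\mu_k\lambda_k ,$$
where for $k=1$ the terms containing $r_0=0$ are absent. Hence $\lambda_k'/\lambda_k\geqslant r_k'/r_k$. $\square$

**Theorem 3.** *For all admissible $P_1,P_2$, all $a>0$ and all $m\geqslant1$, Player I has a continuous plan such that*
$$\Pr(\tau_1<\tau_2)\geqslant\pi_m(a)-B_m,\qquad B_m=\frac{\log m+\log\log(em)+3}{em},$$
*against every plan of mass at most $m$, discrete or not.*

**Proof.** Player I will follow the optimal $T$-strategy of [8] against actions which he invents himself.

Put $x_m=a$ and $x_0=0$. For $k=m,\dots,2$ choose $x_{k-1}\in(0,x_k)$ so that
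$$\frac{\lambda_{k-1}(x_{k-1})}{r_k(x_{k-1})}=\frac{\lambda_k(x_k)}{r_k(x_k)}. \tag{4}$$
This is possible by continuity. Indeed, $\lambda_{k-1}/r_k$ exceeds the right side at $x_k$, and it tends to 0 as $x\to0$, because $\lambda_{k-1}\leqslant\log(1+r_k)$ and $r_k\to\infty$.

Put $\theta_k=T_k(x_k)$ and $s_k=T_k(x_{k-1})$. Then
$$\theta_m<s_m<\theta_{m-1}<\dots<\theta_1<s_1=1.$$
Let Player I's remaining resource be $\alpha(t)=T_k^{-1}(t)$ on $[\theta_k,s_k]$, and let him pause at all other times. Let $\nu^*$ consist of unit atoms at $s_m,\dots,s_2$. In the notation of Lemma 1, put $R=(1-F)e^{-H^*}$ and $n(t)=m-\nu^*[0,t]$. We claim that
$$G(t)=R(t)\,\pi_{n(t)}(\alpha(t)). \tag{5}$$
On $[\theta_k,s_k)$ the product $R\,(1-\pi_k(\alpha))$ is a constant $C_k$, by (2). So both sides of (5) have the differential $dR=-e^{-H^*}dF$ there. Both are constant during the pauses. The right side has no jump at $s_k$, by (1). Finally, both vanish at $t=1$. This proves (5).

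Consequently $G=C_k/r_k(\alpha)$ on $[\theta_k,s_k)$, and $G\lambda$ is nonincreasing there by Lemma 2. During the pause $[s_k,\theta_{k-1}]$ it increases, and by (4) it returns exactly to its value at $\theta_k$. It also increases on $[0,\theta_m]$. Thus
$$G\lambda\leqslant c:=\pi_m(a)\lambda(\theta_m),$$
with equality at every $\theta_k$, and $G(s_k)\lambda(s_k)=c\lambda(s_k)/\lambda(\theta_{k-1})$ for $k\geqslant2$. Since $G(0)=\pi_m(a)$, Lemma 1 and the inequality $1-u\leqslant-\log u$ give
$$\pi_m(a)-\Pr(\tau_1<\tau_2)\leqslant c+c\sum_{k=2}^m\Big(1-\frac{\lambda(s_k)}{\lambda(\theta_{k-1})}\Big)\leqslant c\Big(1+\log\frac{\lambda(\theta_1)}{\lambda(\theta_m)}\Big). \tag{6}$$

It remains to remove the dependence on $P_1$ and $P_2$. By (1), $\pi_m(a)\leqslant e^{-m\lambda(\theta_m)}$, so $c\leqslant1/(em)$. Clearly $\lambda(\theta_m)\geqslant c$. By (5) and (1),
$$c=G(\theta_1)\lambda(\theta_1)\leqslant\lambda(\theta_1)e^{-\lambda(\theta_1)}\leqslant e^{-\lambda(\theta_1)/2},$$
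so $\lambda(\theta_1)\leqslant2\log(1/c)$. The right side of (6) is therefore at most
$$c\Big(1+\log2+\log\frac1c+\log\log\frac1c\Big).$$
This expression increases on $(0,1/e]$, and its value at $c=1/(em)$ is less than $B_m$. $\square$

## 4 Replacing a continuous plan by a discrete one

The following construction spends units independently on consecutive intervals, as Restrepo's optimal strategies do [2]. We state it for Player II; the same holds for Player I.

**Lemma 4.** *Let $\nu$ be a continuous plan of mass $y$ supported in $[0,t^*]$, where $t^*<1$. If an integer $N$ satisfies*
$$N>y+\log(1+\lambda(t^*)),$$
*then some random discrete plan with $N$ units gives $\tau_2$ the same distribution as $\nu$ does.*

**Proof.** Let $Q(t)=\Pr(\tau_2>t)$ under $\nu$, and put
$$\kappa(t)=\int_0^1\frac{ds}{1-sP_2(t)} .$$
The function $\kappa$ increases, $\kappa P_2=\lambda$, and $1\leqslant\kappa\leqslant1+\lambda$. Put $u_0=0$ and, given $u_{j-1}$,
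$$\Phi_j(t)=\frac1{Q(u_{j-1})}\int_{u_{j-1}}^tQ\kappa\,d\nu .$$
Let $u_j$ be the first moment at which $\Phi_j=1$, and call the interval $[u_{j-1},u_j]$ complete. If $\Phi_j(t^*)<1$, put $u_j=t^*$ instead and stop.

Spend the $j$-th unit on $[u_{j-1},u_j]$ with distribution $d\Phi_j$, independently of the others. The missing probability of the last interval, and any spare units, go to the moment 0, where they have no effect. Since $dQ=-Q\lambda\,d\nu$,
$$1-\int_{u_{j-1}}^tP_2\,d\Phi_j=\frac{Q(t)}{Q(u_{j-1})}\qquad(u_{j-1}\leqslant t\leqslant u_j). \tag{7}$$
Multiplying these probabilities of failure, we recover $Q(t)$.

Now count the intervals. By (7), $Q(t)/Q(u_{j-1})\leqslant1-P_2(u_{j-1})\Phi_j(t)$. Hence for a complete interval
$$\nu[u_{j-1},u_j]=\int_{u_{j-1}}^{u_j}\frac{Q(u_{j-1})\,d\Phi_j}{Q\kappa}\geqslant\frac1{\kappa(u_j)}\int_0^1\frac{ds}{1-sP_2(u_{j-1})}=\frac{\kappa(u_{j-1})}{\kappa(u_j)}\geqslant1-\log\frac{\kappa(u_j)}{\kappa(u_{j-1})}.$$
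Summing, we see that the number of complete intervals is at most $y+\log\kappa(t^*)<N$. So the process stops and uses at most $N$ units. $\square$

For an integer $n\geqslant3$ put $\hat n=n-2-\log\log(en)$; this number is positive.

**Corollary 5.** *A player can replace a continuous plan of mass at most $\hat n$ by a random discrete plan with $n$ units so that, against every plan of the opponent, his probability of succeeding strictly first drops by at most $1/n$.*

**Proof.** Consider Player II and let $\lambda(t^*)=\log n$. Apply Lemma 4 with $N=n-1$ to the part of the plan in $[0,t^*]$, and spend the last unit at $t^*$. Then $\Pr(\tau_2<s)$ is unchanged for $s\leqslant t^*$ and is at least $1-1/n$ for $s>t^*$. Integrate over the distribution of $\tau_1$. $\square$

## 5 Staircase duels

We now let Player I's effectiveness rise in steps. To offset them, a noisy opponent needs a whole unit for each step. A silent opponent needs only a fraction of a unit, and Lemma 4 lets him spend fractions.

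Fix $a>0$, an admissible $P_2$, an integer $J\geqslant2$, and numbers $z>0$, $\rho\in(0,1)$ and $\varepsilon,\ell_1\in(0,\frac12]$. Put
$$\ell_k=\ell_1\rho^{k-1},\qquad M_J=1,\qquad M_{k-1}=M_k\,e^{(1+\varepsilon)\ell_k}\qquad(2\leqslant k\leqslant J),$$
and fix $\ell_*\in(0,\ell_J]$. For a small $\gamma>0$ prescribe $\mu$ at finitely many moments by the following table. The two columns containing $k$ are repeated for $k=J-1,\dots,1$.

| $\lambda(t)$ | $(1-\gamma)\ell_*$ | $\ell_*$ | $(1-\gamma)\ell_k$ | $\ell_k$ | $1/\gamma$ |
|---|---|---|---|---|---|
| $a\mu(t)/z$ | $\gamma$ | $1$ | $(1+\gamma)M_{k+1}$ | $M_k$ | $(1+\gamma)M_1$ |

For small $\gamma$ both rows increase strictly, so some admissible $P_1$ takes these values. The next two lemmas concern such a $P_1$.

**Lemma 6.** *Let $0<b\leqslant a$ and $\beta:=zb/a\leqslant\varepsilon/M_1$. Then*
$$\pi_k(b)\geqslant1-e^{-\beta M_k}\qquad(1\leqslant k\leqslant J). \tag{8}$$
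*If moreover $m\geqslant J$ and $\ell_*\leqslant\frac12e^{-z}\beta\ell_J$, then*
$$\pi_m(a)\geqslant e^{-(m-J)\ell_*}(1-e^{-z}). \tag{9}$$
*When $a$ and $b$ are integers, the same bounds hold for $V_{bk}$ and $V_{am}$.*

**Proof.** Put $\varphi(s)=1-e^{-s}$. For $0<s\leqslant\varepsilon$ we have $s\varphi'(s)/\varphi(s)=s/(e^s-1)\geqslant1/(1+\varepsilon)$. Integrating with respect to $\log s$ gives
$$e^{-\ell_k}\varphi(\beta M_{k-1})\geqslant\varphi(\beta M_k)\qquad(2\leqslant k\leqslant J).$$
Also $e^{-\ell_1}\geqslant\frac12\geqslant\varphi(\beta M_1)$.

We prove (8) by induction on $k$. If $\lambda_k(b)\leqslant\ell_k$, it follows from (1) and these inequalities. Otherwise $\mu_k(x)\geqslant zM_k/a$ for all $x\leqslant b$, and it follows from (2).

To prove (9), let $k$ be the largest index not exceeding $m$ with $\lambda_k(a)\geqslant\ell_*$, and let $k=0$ if there is none. By (1),
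$$\pi_m(a)\geqslant e^{-(m-k)\ell_*}\pi_k(a). \tag{10}$$
If $k\geqslant1$, then $\mu_k(x)\geqslant z/a$ for all $x\leqslant a$. In particular $\pi_k(a)\geqslant1-e^{-z}$, which settles the case $k\geqslant J$.

Let $1\leqslant k<J$. By (2) and (8),
$$1-\pi_k(a)\leqslant(1-\pi_k(b))\,e^{-(z-\beta)}\leqslant e^{-z}e^{-\beta(M_k-1)}.$$
Here $(J-k)\beta\ell_J\leqslant\beta(M_k-1)\leqslant1$. Since $e^{-s}\leqslant1-s/2$ on $[0,1]$, we obtain
$$\pi_k(a)\geqslant1-e^{-z}+(J-k)\ell_* .$$
This also holds for $k=0$, because $J\ell_*\leqslant e^{-z}\beta(J-1)\ell_J\leqslant e^{-z}\beta M_1\leqslant e^{-z}$. Thus for $0\leqslant k<J$
$$e^{-(J-k)\ell_*}\pi_k(a)\geqslant\pi_k(a)-(J-k)\ell_*\geqslant1-e^{-z},$$
and (9) follows from (10).

We used only the weak monotonicity of $T_k(x)$ and the relations (1), (2) at $x=a$ and $x=b$. By (3), the argument applies to the discrete duel. $\square$

**Lemma 7.** *Let $N>(J-1)(1+\varepsilon)\rho+\ell_1$ be an integer and let $m\geqslant N+1$. For small $\gamma$, Player II has a random discrete plan with $m$ units such that*
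$$\Pr(\tau_1\leqslant\tau_2)\leqslant e^{-(m-N-1)\ell_*}(1-e^{-z})+o(1)\qquad(\gamma\to0),$$
*uniformly over all plans $\nu_1$ of mass at most $a$, continuous or not.*

**Proof.** Form a continuous plan $\nu$ as follows. For each $k=1,\dots,J-1$ spread resource over the moments with $(1-2\gamma)\ell_k\leqslant\lambda\leqslant(1-\gamma)\ell_k$, so that this portion contributes
$$\log(M_k/M_{k+1})=(1+\varepsilon)\rho\ell_k$$
to $\int\lambda\,d\nu$. The total mass is at most $(J-1)(1+\varepsilon)\rho/(1-2\gamma)$, and $\lambda\leqslant\ell_1$ on the support. For small $\gamma$, Lemma 4 reproduces this plan with $N$ units. Let $\tau$ be the moment of their first success.

Define $t'$ and $t''$ by $\lambda(t')=(1-\gamma)\ell_*$ and $\lambda(t'')=1/\gamma$. We have $\Pr(\tau\geqslant t)\leqslant1/M_k$ once $\lambda(t)\geqslant(1-\gamma)\ell_k$. The table therefore gives
$$\mu(t)\Pr(\tau\geqslant t)\leqslant(1+\gamma)z/a\qquad(0\leqslant t\leqslant t'').$$
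By Jensen's inequality,
$$\Pr\big(\tau_1>\min(\tau,t'')\big)\geqslant\exp\Big(-\int_{[0,t'']}\mu(t)\Pr(\tau\geqslant t)\,d\nu_1(t)\Big)\geqslant e^{-(1+\gamma)z}.$$

Besides these $N$ units, Player II spends $m-N-1$ units at $t'$ and one unit at $t''$. If $\tau_1\leqslant\tau_2$, then one of three events occurs: $\tau_1\leqslant t'$; or the unit at $t''$ fails; or all the units at $t'$ fail and $\tau_1\leqslant\min(\tau,t'')$. Hence
$$\Pr(\tau_1\leqslant\tau_2)\leqslant\gamma z+e^{-1/\gamma}+e^{-(1-\gamma)(m-N-1)\ell_*}\big(1-e^{-(1+\gamma)z}\big).\qquad\square$$

**Theorem 8.** *For every $k\geqslant1$, every $a>0$ and every admissible $P_2$ there is an admissible $P_1$ with $\sigma_2(a)<\pi_k(a)$.*

**Proof.** Take $J=k+1$, $\varepsilon=\frac12$, $\ell_1=\frac14$, $\rho=1/(3J)$, $\ell_*=\ell_J$, $z=\varepsilon/M_1$ and $b=a$. By (8), $\pi_k(a)\geqslant1-e^{-zM_k}$, where $M_k>1$. Lemma 7 applies with $N=1$ and $m=2$, and gives $\sigma_2(a)\leqslant1-e^{-z}+o(1)$. It remains to take $\gamma$ small. $\square$

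**Theorem 9.** *There are absolute constants $C$ and $m_0$ with the following property. For every $m\geqslant m_0$, every $a>0$ and every admissible $P_2$ there is an admissible $P_1$ with*
$$\pi_m(a)-\sigma_m(a)\geqslant\frac{\log m-4\log\log m-C}{em}.$$
*If $a=n\geqslant m$ is an integer, the same bound holds for $V_{nm}-S_{nm}$.*

**Proof.** Put $L=\log m$ and
$$z=\log L,\qquad\varepsilon=L^{-2},\qquad\ell_1=1/L,\qquad\rho=e^{-1/L},\qquad\ell_*=1/m.$$
Let $J$ be the largest index with $\ell_J\geqslant12L^3/m$. Then $J=L(L-4\log L+O(1))$. Also
$$\log M_1\leqslant\frac{(1+\varepsilon)\ell_1}{e^{1/L}-1}\leqslant1+\varepsilon,$$
so $M_1\leqslant3$ for large $m$.

Choose $b\leqslant a$ with $\varepsilon/6\leqslant\beta\leqslant\varepsilon/3$. If $a\geqslant m$, then $z/a\leqslant\varepsilon/6$ for large $m$, so $b$ can be taken to be an integer. We have
$$\frac12e^{-z}\beta\ell_J\geqslant\frac1{2L}\cdot\frac1{6L^2}\cdot\frac{12L^3}m=\ell_*,$$
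so (9) holds.

Let $N$ be the least integer allowed in Lemma 7. Since $(1+\varepsilon)\rho=1-1/L+O(L^{-2})$, we have $J-N=L-4\log L+O(1)$. Take $\gamma$ so small that the error term in Lemma 7 is below $m^{-2}$. Then the noisy value exceeds the silent one by at least
$$\Big(1-\frac1L\Big)\frac{e^{J/m}-e^{(N+1)/m}}{e}-\frac1{m^2}\geqslant\Big(1-\frac1L\Big)\frac{J-N-1}{em}-\frac1{m^2}=\frac{L-4\log L+O(1)}{em}.\qquad\square$$

## 6 The largest difference of the values

**Lemma 10.** *Let $n\geqslant3$ and $m\geqslant1$. In the silent discrete duel Player I has a random plan guaranteeing*
$$\Pr(\tau_1<\tau_2)\geqslant V_{nm}-B_m-\frac1e\log\frac n{\hat n}-\frac1n .$$

**Proof.** First we show that $V_{nm}\leqslant\pi_m(n)$ for all $n,m$ not both zero, by induction on $n+m$. Equality holds when one of the indices is 0. If $t_{nm}\geqslant T_m(n)$, then by (3) and (1)
$$V_{nm}=e^{-\lambda(t_{nm})}V_{n,m-1}\leqslant e^{-\lambda_m(n)}\pi_{m-1}(n)=\pi_m(n).$$
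Otherwise $\mu(t_{nm})\leqslant\int_{n-1}^n\mu_m(x)\,dx$, and by (3) and (2)
$$1-V_{nm}=e^{-\mu(t_{nm})}(1-V_{n-1,m})\geqslant1-\pi_m(n).$$

Next, since $\mu_m$ decreases, (2) gives
$$x\pi_m'(x)=(1-\pi_m(x))\,x\mu_m(x)\leqslant-(1-\pi_m(x))\log(1-\pi_m(x))\leqslant1/e .$$
Hence $\pi_m(\hat n)\geqslant V_{nm}-e^{-1}\log(n/\hat n)$. Now apply Theorem 3 with $a=\hat n$, and then Corollary 5. $\square$

**Theorem 11.** *As $m\to\infty$, uniformly in $n\geqslant m$, the suprema over admissible effectiveness functions satisfy*
$$\Delta_m=\frac{\log m+O(\log\log m)}{em},\qquad\Delta_{nm}=\frac{\log m+O(\log\log m)}{em}.$$

**Proof.** Theorem 9 gives both lower bounds, and Theorem 3 gives $\Delta_m\leqslant B_m$. Applying Lemma 10 to each player in turn, we get
$$-B_n-O\Big(\frac{\log\log m}m\Big)\leqslant V_{nm}-S_{nm}\leqslant B_m+O\Big(\frac{\log\log n}n\Big).$$
Both $B_n$ and $(\log\log n)/n$ decrease for large $n$, and the bound for $\Delta_{nm}$ follows. $\square$

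## 7 Conclusions

1. Without observing anything, Player I can secure the value of the noisy fighter-bomber duel up to $(A_1+A_2)B_m$ in the original units. His plan is deterministic and may be announced to Player II.

2. The leading term $\log m/(em)$ cannot be lowered uniformly in the effectiveness functions. This is so even if Player I randomizes and Player II observes nothing.

3. The same leading term is the exact worst-case difference between the noisy and silent discrete duels, with $m$ the smaller of the two resources.

4. In the fighter-bomber duel no fixed number of noisy units replaces two silent units for all effectiveness functions. The advantage in Theorem 8 is strict, but it is very small for large $k$.

5. The second term of the asymptotics is not determined. Our bounds place $em\Delta_m-\log m$ between $-4\log\log m-O(1)$ and $\log\log m+O(1)$.

## 8 Appendix. Equal effectiveness functions

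The staircases of Section 5 depend on $m$. For the fighter-bomber duel this dependence is needed only to reach the best constant.

**Theorem 12.** *Let $P_1=P_2$ be admissible. As $m\to\infty$, uniformly in $a>0$,*
$$\pi_m(a)=\frac a{a+m}+\frac{am\log m}{2(a+m)^3}+O\Big(\frac1m\Big),\qquad\sigma_m(a)=\frac a{a+m}+O\Big(\frac{\log\log m}m\Big).$$
*In particular, $\pi_m(m)-\sigma_m(m)\sim\log m/(16m)$.*

**Proof.** *The silent duel.* We use the known strategies of the continuous duel (cf. [5, 6]). For resources $a$ and $y$ put $s=a+y$ and $\psi=\min(1,1/(s\lambda))$. Let the players' remaining resources be $a\psi(t)$ and $y\psi(t)$, and take the second plan as $\nu^*$ in Lemma 1. Then
$$1-F=\psi^{a/s},\qquad e^{-H^*}=\psi^{y/s},\qquad G=a\psi/s .$$
So $G\lambda\leqslant a/s^2$, with equality $\nu^*$-almost everywhere. Thus Player I succeeds strictly first with probability at least $a/(a+y)$ against every plan of mass at most $y$.

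Taking $y=m$ gives $\sigma_m(a)\geqslant a/(a+m)$. The symmetric statement for Player II with resource $\hat m$, followed by Corollary 5, gives
$$\sigma_m(a)\leqslant\frac a{a+\hat m}+\frac1m\leqslant\frac a{a+m}+\frac{m-\hat m+1}m .$$

*The noisy duel.* Since $\mu=\lambda$, relations (1) and (2) become
$$\frac{\pi_k'}{1-\pi_k}=\log\frac{\pi_{k-1}}{\pi_k},\qquad\pi_k(0)=0 .$$
We use a comparison principle. Let $f$ be continuous on $[0,\infty)$, and continuously differentiable with values in $(0,1)$ for $x>0$. If $f(0)=0$, $0<g\leqslant\pi_{k-1}$ and $f'/(1-f)\leqslant\log(g/f)$ for $x>0$, then $f\leqslant\pi_k$. Indeed, on a maximal interval where $f>\pi_k$, the positive function $\log(1-\pi_k)-\log(1-f)$ would decrease from the value 0. In the same way $f\geqslant\pi_k$ if $f(0)\geqslant0$, $g\geqslant\pi_{k-1}$ and $f'/(1-f)\geqslant\log(g/f)$.

For $f_k(x)=x/(x+y_k(x))$, the difference $f_k'/(1-f_k)-\log(f_{k-1}/f_k)$ equals $D_k/(x+y_k)$, where
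$$D_k=1-\frac{xy_k'}{y_k}-(x+y_k)\log\frac{x+y_k}{x+y_{k-1}} .$$
If $y_k=k/2$, then $D_k\geqslant\frac14$ for $x\geqslant1$. Comparing $\pi_k(x)$ with $f_k(x+1)$ by induction on $k$, we get
$$\pi_k(x)\leqslant\frac{x+1}{x+1+k/2}. \tag{11}$$

Now let $f_k^\pm$ correspond to
$$y_k^\pm=k-E(x,k)\pm k^{-1/2},\qquad E(x,k)=\frac{k\log k}{2(x+k)} .$$
Uniformly in $x>0$, each of $E$, $x\partial_xE$, $k\partial_xE$, $k\partial_kE$ and $k^2\partial_k^2E$ is $O(\log k)$. Moreover,
$$x\partial_xE+k\partial_kE=\frac k{2(x+k)} .$$
Put $d=y_k^\pm-y_{k-1}^\pm$. Up to errors $O(k^{-2}\log^2k)$, uniform in $x$, we have
$$-\frac{x(y_k^\pm)'}{y_k^\pm}=\frac{x\partial_xE}k,\qquad d=1-\partial_kE\mp\tfrac12k^{-3/2},\qquad(x+y_k^\pm)\log\frac{x+y_k^\pm}{x+y_{k-1}^\pm}=d+\frac1{2(x+k)} .$$
Therefore $D_k^\pm=\pm\frac12k^{-3/2}+O(k^{-2}\log^2k)$. Fix $k_0$ so that $y_k^\pm\geqslant1$ and $D_k^-<0<D_k^+$ for all $k\geqslant k_0$ and $x>0$.

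We have $f_{k_0}^-\leqslant\pi_0$. Since $y_{k_0}^+\leqslant k_0+1$, inequality (11) gives $\pi_{2k_0+2}(x)\leqslant f_{k_0}^+(x+1)$. By induction, the comparison principle yields
$$f_{m+k_0}^-(a)\leqslant\pi_m(a)\leqslant f_{m-k_0-2}^+(a+1)\qquad(m\geqslant2k_0+2).$$
Both bounds are of the form
$$\frac{a+O(1)}{a+m-E(a,m)+O(1)}=\frac a{a+m}+\frac{aE(a,m)}{(a+m)^2}+O\Big(\frac1m\Big),$$
which is the stated expansion. $\square$
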